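# A Short Finite-Time Analysis of Federated Temporal Difference Learning under Environment and Computation Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heterogeneous Federated TD (HFTD) algorithm lets agents in different environments evaluate a policy together while taking different numbers of local steps. We give short, self-contained proofs of its finite-time guarantees. The I.I.D. theorem follows from one drift estimate and the expansion of one square. The Markovian theorem follows from the same drift estimate and one potential function, in which all future noise is added to the current error. No lagged iterates, projection or preliminary boundedness argument are needed. We recover both bounds of the original paper with their numerical constants. The printed Markovian statement requires two qualifications, and we show by examples that it is false without them.

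## 1 INTRODUCTION

Federated temporal difference (TD) learning pools the experience of several agents without exchanging their trajectories. The source paper [S] studies agents that differ in both environment and computing power. Its main results say that the mean-square error of HFTD decays geometrically to a level that vanishes with the step size, under I.I.D. sampling (its Theorem 1) and under Markovian sampling (its Theorem 2).

The Markovian case is the hard one, because each iterate is correlated with the samples that update it. The usual remedy compares the iterate with the one computed a mixing time earlier. In a federation, this comparison must be made for every local model, without losing the factor $1/N$ in the variance. We ask whether the comparison can be avoided altogether.

Our contributions are as follows.

- We prove the I.I.D. theorem of [S] under weaker assumptions and with smaller constants (Theorem 1).
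- We prove a Markovian bound for arbitrary initial states, valid from the first round and with no assumption on the iterates (Theorem 2). The first-order part of its residual error is proportional to $1/N$ and has no logarithm of the step size.
- We deduce the Markovian bound of [S] (Corollary 1). Stability must come either from the iterate bound that its proof uses or from a step size adapted to the mixing time. A nonstationary start also enlarges the coefficient of the decaying term. Neither qualification can be dropped (Section 5).

Table 1: Comparison of proofs under Markovian sampling

| Reference | Setting | Treatment of correlations | Preliminary bound on iterates |
|---|---|---|---|
| Mitra (2024) | one agent | lagged iterates | separate induction |
| H. Wang et al. (2024) | equal local steps | lagged iterates | projection |
| Mangold et al. (2024) | equal local steps | blocking, subsampled data | none |
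| [S] | HFTD | lagged iterates | used without proof |
| This paper | HFTD | one potential | none |

## 2 RELATED WORK

**Temporal Difference Learning.** Bhandari et al. (2018) analyzed Markovian TD with a projection, and Srikant & Ying (2019) removed the projection. Mitra (2024) gave a short inductive proof. All three condition on the process a mixing time in the past.

**Federated Learning.** Normalizing updates by the number of local steps comes from J. Wang et al. (2020). Measuring noise and heterogeneity only at the solution follows Khaled et al. (2020).

**Federated Reinforcement Learning.** Linear speedup under Markovian sampling was proved by Khodadadian et al. (2022) and, up to a heterogeneity bias, by H. Wang et al. (2024). Mangold et al. (2024) showed that arbitrary accuracy is attainable. F. Zhu et al. (2026) treat a drift-corrected algorithm without projection. HFTD also appears in Y. Zhu et al. (2025). Our comparisons of constants and our counterexamples concern [S] only.

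**Perturbed Lyapunov Functions.** Correcting a Lyapunov function by the expected future noise is Kushner's method (Kushner, 1984), and our potential is an instance of it. Yin & Krishnamurthy (2024) use the method for finite-sample bounds. The closely related Poisson equation is used by Haque & Maguluri (2024), who thereby remove logarithmic factors, and by Lee & Orabona (2026). Bravo & Cominetti (2024) and Chandak (2026) shift the iterate by an average of past noise. Our contribution is a form of the potential that handles a whole federated round at once and keeps the factor $1/N$.

## 3 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms. For a random vector $Y$, let $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ and $\operatorname{sd}(Y)=\|Y-\mathbb EY\|$.

**TD Learning with Linear Function Approximation.** There are $N$ agents and a state space with $2\le|\mathcal S|<\infty$. The policy induces in environment $i$ an irreducible transition matrix $P_i$ with stationary law $\pi_i$. Rewards satisfy $|r|\le R$, and the discount factor is $\gamma\in[0,1)$. The feature matrix has full column rank, and its rows satisfy $|\phi(s)|\le1$.

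An observation $O=(s,r,s')$ gives the TD direction

$$g(\theta,O)=A(O)\theta+r\phi(s),\qquad A(O)=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)^{\top},\qquad |A(O)|\le c:=1+\gamma .$$

Let $\bar g_i$ and $\bar A_i$ be the stationary means in environment $i$, and let $\bar A=\frac1N\sum_i\bar A_i$.

For a vector $y$, put $f=\phi(s)^\top y$ and $f'=\phi(s')^\top y$. Then $\langle y,A(O)y\rangle=\gamma ff'-f^2$. By Cauchy–Schwarz, its stationary mean is at most $-(1-\gamma)\mathbb E_{\pi_i}f^2$. Hence there is $\lambda>0$ such that

$$\langle y,\bar Ay\rangle\le-\tfrac\lambda2|y|^2\quad\text{for all }y.\tag{1}$$

We fix any such $\lambda$. Necessarily $\lambda\le2c\le4$. The target $\theta^*$ is the unique zero of $\sum_i\bar g_i$.

## 4 HETEROGENEOUS FEDERATED TEMPORAL DIFFERENCE LEARNING

The agents sample independently of one another. The initial model $\bar\theta^0$ and the local iteration numbers $K_{i,t}\ge1$ are deterministic. Define

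$$\bar K_t=\frac1N\sum_iK_{i,t},\qquad \hat K_t=\frac1N\sum_i\frac1{K_{i,t}},\qquad \operatorname{av}_tY_i^k=\frac1N\sum_i\frac1{K_{i,t}}\sum_{k=0}^{K_{i,t}-1}Y_i^k .$$

In round $t=0,\dots,T-1$, HFTD sets $\theta_i^{t,0}=\bar\theta^t$ and computes

$$\theta_i^{t,k+1}=\theta_i^{t,k}+\alpha g(\theta_i^{t,k},O_i^{t,k}),\qquad \bar\theta^{t+1}=\bar\theta^t+\alpha\bar K_t\operatorname{av}_tg(\theta_i^{t,k},O_i^{t,k}).\tag{2}$$

The subscripts $\max$ and $\min$ denote extrema over all indices. We abbreviate

$$e_t=\bar\theta^t-\theta^*,\quad h_t=\alpha\bar K_t,\quad h=\alpha\bar K_{\max},\quad a=\alpha c(K_{\max}-1),\quad \chi=\max_t\bar K_t\hat K_t .$$

### 4.1 I.I.D. SAMPLING

Here each agent draws its observations independently from its stationary law.

**Assumption 1. (Variance at the Solution)** $\|g(\theta^*,O_i^{t,k})-\bar g_i(\theta^*)\|\le\sigma$ for every $i$.

**Assumption 2. (Heterogeneity at the Solution)** $\frac1N\sum_i|\bar g_i(\theta^*)|^2\le\kappa^2$.

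These are the assumptions of [S], required at the single point $\theta^*$.

**Theorem 1. (HFTD with I.I.D. Sampling)** Under Assumptions 1 and 2, if $h\le\lambda/128$ and $a\le1/3$, then

$$\mathbb E|e_T|^2\le\exp\Big(-\frac{\lambda\alpha\bar K_{\min}T}2\Big)|e_0|^2+\frac{180\alpha^2\sigma^2(\bar K_{\max}-1)}{\lambda^2}+\frac{90\alpha^2\kappa^2(K_{\max}-1)^2}{\lambda^2}+\frac{6\alpha\sigma^2\chi}{\lambda N}.$$

**Remark 1.** This contains Theorem 1 of [S]. The step sizes there (its Appendix H.5) satisfy $h\le\lambda/128$ and
$$8\alpha^2K_{\max}(K_{\max}-1)\le\frac{\lambda^2}{64\beta^2+\lambda^2}\le\frac15,$$
where $\beta\ge1$. Hence $a\le2/\sqrt{40}<1/3$. Its final bound (40), which its statement (8) reproduces with misprinted subscripts, has exponent $-\lambda\alpha\bar K_{\min}T/8$ and constants $256$, $512$ and $16$. Since $\chi\le\bar K_{\max}\hat K_{\max}$, each of our terms is at most the corresponding term there.

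### 4.2 MARKOVIAN SAMPLING

Now each agent follows a single trajectory, which continues from round to round.

**Assumption 3. (Aperiodicity)** Every $P_i$ is aperiodic.

As in [S], fix $\eta$ and $\rho<1$ such that $d_{\rm TV}(P_i^n(s,\cdot),\pi_i)\le\eta\rho^n$ for all $i$, $s$ and $n\ge0$. Taking $n=0$ shows that $\eta\ge1/2$. Fix $q\ge c|\theta^*|+R$, so that $|g(\theta^*,O)|\le q$, and set

$$\Sigma^2=q^2\Big(1+\frac{4\eta}{1-\rho}\Big),\qquad \zeta^2=\frac{\min\{q^2,\Sigma^2\hat K_{\max}\}}N .$$

**Theorem 2. (HFTD with Markovian Sampling)** Under Assumption 3, let $\tau\ge1$ be an integer with $(4\eta+1)\rho^{\tau K_{\min}}\le1$. If

$$c^2h\le\frac\lambda{144},\qquad c^2h\tau\le\frac\lambda{24},\qquad a\le\frac34,\tag{3}$$

then for every $T\ge1$,

$$\mathbb E|e_T|^2\le\exp\Big(-\frac{\lambda\alpha\bar K_{\min}T}4\Big)B_0+\frac{4\alpha\Sigma^2\chi}{\lambda N}+\frac{270\alpha^2q^2(\bar K_{\max}-1)^2}{\lambda^2(1-a)^2}+\frac{750(ch\tau\zeta)^2}{\lambda^2}.\tag{4}$$

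Here $B_0=|e_0|^2$ if the chains start from their stationary laws, and $B_0=2|e_0|^2+40(h\tau q)^2$ for arbitrary initial states.

**Remark 2.** The integer $\tau$ need not depend on $\alpha$. Take $K_{i,t}=K$ and $\alpha=\sqrt{N/(KT)}$. For large $T$, both theorems give an error of $O(1/\sqrt{NKT})+O(NK/T)$. This yields the sample complexity $O(1/(N\varepsilon^2))$ of [S].

To state the bound of [S], take $H\ge|\theta^*|$ and $\beta\ge1$, and put

$$q=cH+R,\qquad q'=2\eta q,\qquad c'=2\eta c,\qquad C'=2\alpha^2c^2K_{\max}(K_{\max}-1),$$

$$\hat K^{(2)}_t=\frac1N\sum_i\frac1{K_{i,t}^2},\qquad v=\frac{q'^2\hat K_{\max}}N+\frac{2qq'\rho(K_{\max}-1)\hat K^{(2)}_{\max}}{N(1-\rho)} .$$

**Corollary 1. (Theorem 2 of [S])** Under Assumption 3, suppose that $C'<1$, that the integer $\tau\ge1$ satisfies $\rho^{\tau K_{\min}}\le\alpha$, and that

$$4\alpha\big(32\bar K_{\max}^2\beta^2c^2+16\bar K_{\max}^2+16\beta^2c^2+\beta^2c'\big)\le\lambda.\tag{5}$$

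Suppose also that either (i) $\|e_T\|\le H$ or (ii) $8c\alpha\tau^2\le\lambda$. Then

$$\begin{aligned}\mathbb E|e_T|^2\le{}&\exp\Big(-\frac{\lambda\alpha\bar K_{\min}T}4\Big)B_0+\frac{817\alpha^2q^2(K_{\max}-1)(2K_{\max}-1)}{3\lambda^2(1-C')}\\&+\frac{8\alpha(2\bar K_{\max}+2\tau^2+1)v}{\lambda}+\frac{8c\alpha\tau^2H^2}{\lambda}.\end{aligned}\tag{6}$$

**Remark 3.** With $B_0=|e_0|^2$, the bound (12)–(13) of [S] equals the right side of (6) plus nonnegative terms. The hypotheses correspond as follows.

- Condition (5) is one of the four step-size conditions of [S].
- The proof in [S] divides by $1-C'$.
- It uses $\rho^{\tau K_{\min}}\le\alpha$ at its (63), so its $\tau$ should be rounded up.
- It uses $|e_t|\le H$ for all $t$, after its (63) and in its (70). This implies (i).

Alternative (ii) dispenses with the iterate bound. With the least admissible $\tau$, it holds for all small $\alpha$.

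### 4.3 TECHNICAL DIFFERENCES OF CONVERGENCE ANALYSIS

We center everything at $\theta^*$, so the local solutions never appear. Let $\xi_i^{t,k}=g(\theta^*,O_i^{t,k})$ and

$$A_t=\operatorname{av}_tA(O_i^{t,k}),\qquad z_t=\operatorname{av}_t\xi_i^{t,k},\qquad \Delta_t=\operatorname{av}_t\big[A(O_i^{t,k})(\theta_i^{t,k}-\bar\theta^t)\big].$$

A round of (2) is then a single linear step:

$$e_{t+1}=e_t+h_t(A_te_t+\Delta_t+z_t).\tag{7}$$

For Markovian sampling, collect the noise that has yet to arrive:

$$Z_t=\sum_{m=t}^{T-1}h_mz_m,\qquad M_t=\text{symmetric part of }\sum_{m=t}^{T-1}h_m(A_m-\bar A).$$

Our potential is

$$V_t=\mathbb E|e_t+Z_t|^2+2\,\mathbb E\langle e_t,M_te_t\rangle-\Lambda\sum_{m=t}^{T-1}h_m,\qquad\Lambda=\frac{\alpha\Sigma^2\chi}N.\tag{8}$$

Each part has one job.

- The increment of $e_t+Z_t$ does not contain $z_t$.
- The increment of the second term replaces $A_t$ by $\bar A$ exactly.
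- The third term offsets the variance of $Z_t$. This variance involves no iterate, so independence of the agents gives the factor $1/N$ directly.

Also $V_T=\mathbb E|e_T|^2$, so no conversion is needed at the end.

One identity for $V_{t+1}-V_t$ replaces three steps of [S]: the three-part splitting of the bias, the estimate of $\bar\theta^t-\bar\theta^{t-\tau}$, and the conditioning $2\tau$ rounds back. The resulting recursion has no delay, so it needs neither the initial phase nor the boundedness induction of Mitra (2024).

The usual Poisson-equation argument produces differences of consecutive sample weights. These need not be of second order here, because $K_{i,t}$ may jump between rounds. No such differences arise from (8).

## 5 EXAMPLES

We show that both qualifications in Corollary 1 are needed. Give every agent the same two-state chain, which switches state with probability $p\le1/2$. Take zero rewards, $\phi(1)=(1,0)$, $\phi(2)=(0,1)$ and $\bar\theta^0=(0,1)$. All local and global solutions are zero, and we may take

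$$\kappa=0,\quad\beta=1,\quad\lambda=1-\gamma,\quad\eta=\tfrac12,\quad\rho=1-2p .$$

**Example 1. (A stability condition is needed)** Let $N=K_{i,t}=1$, with a stationary start. If $H$ only bounds the solutions, as it is defined in [S], then $H=0$ is allowed. The printed bound becomes $\exp(-\lambda\alpha T/4)$, for a range of $\alpha$ that does not depend on $p$.

The model does not move while the chain stays in state 1, so $\mathbb E|e_T|^2\ge\frac12(1-p)^T$. Taking $T$ large and then $p$ small contradicts the printed bound.

**Example 2. (A nonstationary start changes $B_0$)** Start every agent in state 1. Let $N=K_{i,t}=K$, $\alpha=K^{-3}$, $p=\lambda/(8K)$ and $T=1$. All iterates lie in $[0,1]^2$, so (i) holds with $H=\sqrt2$. For large $K$, the step-size conditions of [S] hold and $\tau=O(\log K)$. The printed bound is then

$$1-\frac\lambda{4K^2}+O(K^{-3}\log^2K).$$

An agent's second coordinate falls by at most $\alpha$ per visit to state 2, and the expected number of visits is at most $pK^2/2$. Thus

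$$\mathbb E|e_1|^2\ge(1-\alpha pK^2/2)^2\ge1-\frac{\lambda}{8K^2},$$

which exceeds the printed bound for large $K$.

## 6 CONCLUSION AND FUTURE WORK

Both guarantees for HFTD reduce to one-step recursions derived from (7). In the Markovian case, mixing is used only to estimate sums that involve no iterate. The argument relies on a deterministic schedule, and it remains to treat local iteration numbers chosen from the observed data.

## REFERENCES

[S] *Finite-Time Analysis of Federated Temporal Difference Learning with Linear Function Approximation under Environment and Computation Heterogeneity.* Manuscript.

J. Bhandari, D. Russo, R. Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450.

M. Bravo, R. Cominetti (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.*

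S. Chandak (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

S. U. Haque, S. T. Maguluri (2024). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704.

A. Khaled, K. Mishchenko, P. Richtárik (2020). Tighter theory for local SGD on identical and heterogeneous data. arXiv:1909.04746.

S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri (2022). Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML.*

H. J. Kushner (1984). *Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory.* MIT Press.

W.-C. Lee, F. Orabona (2026). A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.

P. Mangold et al. (2024). SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. arXiv:2402.04114.

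A. Mitra (2024). A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476.

R. Srikant, L. Ying (2019). Finite-time error bounds for linear stochastic approximation and TD learning. arXiv:1902.00923.

H. Wang et al. (2024). Federated TD learning with linear function approximation under environmental heterogeneity. *TMLR.*

J. Wang et al. (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS.*

G. Yin, V. Krishnamurthy (2024). Finite sample and large deviations analysis of stochastic gradient algorithm with correlated noise. arXiv:2410.08449.

F. Zhu, A. Mitra, R. W. Heath (2026). Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. *TMLR*; arXiv:2504.11645.

Y. Zhu, X. Gong, S. Mao (2025). Finite-time analysis of heterogeneous federated temporal difference learning. *IJCAI*, 7263–7271.

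## APPENDIX

Let $\mathbb E_t$ denote expectation given the history before round $t$. Under Markovian sampling, this history includes the states from which the agents begin round $t$. When $t$ is fixed, we write $x=\|e_t\|$ and $D=\|\Delta_t\|$.

## A PROOF OF THEOREM 1 (I.I.D. SETTING)

### A.1 BOUNDING THE DRIFT TERM

This lemma holds under either sampling model.

**Lemma 1.** Suppose that $a<1$ and $\|\sum_{l<k}\xi_i^{t,l}\|\le S_i^k$, with $S_i^k$ nondecreasing in $k$. Then

$$D\le\frac{c^2h}{2(1-a)}\,x+\frac{c\alpha}{1-a}\operatorname{av}_tS_i^k .$$

*Proof.* By (2),

$$\theta_i^{t,k}-\bar\theta^t=\alpha\sum_{l<k}\Big[A(O_i^{t,l})\big(e_t+\theta_i^{t,l}-\bar\theta^t\big)+\xi_i^{t,l}\Big].$$

For $k<K_{i,t}$, the quantity $\mu_i^k=\max_{l\le k}\|\theta_i^{t,l}-\bar\theta^t\|$ therefore satisfies

$$\mu_i^k\le\alpha ckx+a\mu_i^k+\alpha S_i^k.$$

Solve for $\mu_i^k$, and use $D\le c\operatorname{av}_t\mu_i^k$ and $\operatorname{av}_tk=(\bar K_t-1)/2$. □

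### A.2 FINAL RESULTS

By independence, we may take $S_i^k=k|\bar g_i(\theta^*)|+\sigma\sqrt k$. Jensen's inequality gives

$$\operatorname{av}_tS_i^k\le\kappa(K_{\max}-1)/2+\sigma\sqrt{(\bar K_{\max}-1)/2}.$$

Since $c^2h\le\lambda/32$ and $c/(1-a)\le3$, Lemma 1 yields

$$D\le\frac\lambda{32}x+\delta,\qquad\delta^2:=9\alpha^2\Big[\sigma^2(\bar K_{\max}-1)+\tfrac12\kappa^2(K_{\max}-1)^2\Big].$$

We have $\mathbb E_tA_t=\bar A$, $\mathbb E_tz_t=0$ and $\|z_t\|^2\le\sigma^2\hat K_t/N$. Squaring (7) and using (1) gives

$$\|e_{t+1}\|^2\le(1-\lambda h_t)x^2+2h_txD+3h_t^2\big(c^2x^2+D^2+\sigma^2\hat K_t/N\big).$$

Since $3h\le1/\lambda$,

$$2xD+3hD^2\le\frac\lambda4x^2+\frac5\lambda D^2\le\Big(\frac14+\frac{10}{1024}\Big)\lambda x^2+\frac{10\delta^2}\lambda .$$

Also $3hc^2\le3\lambda/32$, and $\frac14+\frac{10}{1024}+\frac3{32}<\frac12$. Hence

$$\|e_{t+1}\|^2\le\Big(1-\frac{\lambda h_t}2\Big)\|e_t\|^2+\frac{\lambda h_t}2\Big(\frac{20\delta^2}{\lambda^2}+\frac{6\alpha\sigma^2\chi}{\lambda N}\Big).$$

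Iterating proves the theorem. □

## B PROOF OF THEOREM 2 (MARKOVIAN SETTING)

### B.1 VARIANCE REDUCTION

Put $\ell=\frac32h\tau$. Let $\epsilon_t=0$ for a stationary start and $\epsilon_t=q\,2^{-\lfloor t/\tau\rfloor}$ otherwise. Set $\zeta_t^2=\zeta^2+\epsilon_t^2$, which is nonincreasing in $t$.

**Lemma 2.** The future noise satisfies:

(a) $|\mathbb E_tM_t|\le c\ell$ almost surely.

(b) $\operatorname{sd}(Z_t)^2\le\Lambda\sum_{m=t}^{T-1}h_m$.

(c) $\|z_t\|\le\zeta_t$, $\ \|\mathbb E_tZ_t\|\le\ell\zeta_t$ and $|\mathbb EZ_t|\le\ell\epsilon_t$.

*Proof.* Let $\omega_j=\eta\rho^{jK_{\min}}$. Given the history before round $t$, the law of $O_i^{t+j,k}$ is within total variation distance $\omega_j\rho^k$ of its stationary law.

The number $u=\rho^{\tau K_{\min}}$ satisfies $4\eta u\le1-u$, so $u\le1/3$. If $n=\lfloor j/\tau\rfloor\ge1$, then $2\omega_j\le2\eta u^n\le\frac12(1-u)u^{n-1}$. Summing over blocks of length $\tau$ gives

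$$2\omega_j\le2^{-\lfloor j/\tau\rfloor},\qquad\sum_{m\ge j}2\omega_m\le\tau\,2^{-\lfloor j/\tau\rfloor}\qquad(j\ge\tau).\tag{9}$$

(a) For a unit vector $y$, the value $\langle y,A(O)y\rangle=\gamma ff'-f^2$ lies in $[-c,\gamma^2/4]$. This interval has length at most $\frac98c$. Since $M_t$ is symmetric, (9) gives

$$|\mathbb E_tM_t|\le\tfrac98ch\sum_{j\ge0}\min\{1,\omega_j\}\le\tfrac98ch\big(\tau+\tfrac\tau4\big)\le c\ell .$$

(b) List one agent's vectors $\xi_i^{t,k}$ in time order as $\xi_0,\xi_1,\dots$. Each has standard deviation at most $q$. For $j\ge1$, the mean of $\xi_{n+j}$ given the observations up to index $n$ is within $2q\eta\rho^{j-1}$ of $\bar g_i(\theta^*)$. Hence

$$|\mathbb E\langle\xi_n-\mathbb E\xi_n,\xi_{n+j}\rangle|\le2q^2\eta\rho^{j-1}.$$

For deterministic weights $\nu_n$, expanding the square and using $2|\nu_n\nu_{n+j}|\le\nu_n^2+\nu_{n+j}^2$ gives

$$\operatorname{sd}\Big(\sum_n\nu_n\xi_n\Big)^2\le\Sigma^2\sum_n\nu_n^2.\tag{10}$$

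Variances add across agents. In $Z_t$, the squared weights of round $m$ sum to $h_m^2\hat K_m/N\le h_m\alpha\chi/N$. This proves (b).

(c) Write $z_m=\frac1N\sum_iz_{i,m}$, where $z_{i,m}=K_{i,m}^{-1}\sum_k\xi_i^{m,k}-\bar g_i(\theta^*)$. Put $\sigma_{i,m}^2=\min\{q^2,\Sigma^2/K_{i,m}\}$, so that $N^{-2}\sum_i\sigma_{i,m}^2\le\zeta^2$.

By (10) and $|\xi_n|\le q$, we have $\operatorname{sd}(z_{i,m})\le\sigma_{i,m}$. For $m=t+j$, we also have

$$|\mathbb E_tz_{i,m}|\le2\omega_jq\cdot\frac1{K_{i,m}}\sum_{k<K_{i,m}}\rho^k\le2\omega_j\sigma_{i,m},$$

because the squared average of the $\rho^k$ is at most $\min\{1,1/(K_{i,m}(1-\rho))\}$.

The agents are independent, and conditioning does not increase variance. Therefore

$$\operatorname{sd}(z_m)\le\zeta,\qquad\operatorname{sd}(\mathbb E_tz_{t+j})\le\zeta\min\{1,2\omega_j\},\qquad|\mathbb Ez_m|\le q\min\{1,2\omega_m\}.$$

Now (9) gives $\operatorname{sd}(\mathbb E_tZ_t)\le\ell\zeta$, $|\mathbb Ez_t|\le\epsilon_t$ and $|\mathbb EZ_t|\le\ell\epsilon_t$. The claim follows from $\|Y\|^2=\operatorname{sd}(Y)^2+|\mathbb EY|^2$. □

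### B.2 PER ROUND PROGRESS

Lemma 1 with $S_i^k=kq$ gives

$$D\le2c^2hx+\delta,\qquad\delta:=\frac{\alpha q(\bar K_{\max}-1)}{1-a}.$$

Put

$$b_t=A_te_t+\Delta_t,\qquad X=x+D/c,\qquad G=cX+\zeta_t.$$

Then $\|b_t\|\le cX$ and $\|e_{t+1}-e_t\|\le h_tG$.

By (7), $e_{t+1}+Z_{t+1}=e_t+Z_t+h_tb_t$. Substituting into (8) gives the identity

$$\begin{aligned}\frac{V_{t+1}-V_t}{h_t}={}&\Lambda+2\mathbb E\langle e_t,\bar Ae_t+\Delta_t\rangle+h_t\|b_t\|^2+2\mathbb E\langle h_tz_t+Z_{t+1},b_t\rangle\\&+\frac2{h_t}\mathbb E\big\langle e_{t+1}-e_t,\,M_{t+1}(e_{t+1}+e_t)\big\rangle .\end{aligned}$$

The vectors $e_t$, $e_{t+1}$ and $b_t$ are known before round $t+1$. We may therefore replace $Z_{t+1}$ and $M_{t+1}$ by $\mathbb E_{t+1}Z_{t+1}$ and $\mathbb E_{t+1}M_{t+1}$. By (1) and Lemma 2,

$$\frac{V_{t+1}-V_t}{h_t}\le\Lambda-\lambda x^2+2xD+hc^2X^2+2c(h+\ell)\zeta_tX+2c\ell G(2X+hG).\tag{11}$$

Similarly, expand the square in (8), condition on the history before round $t$, and use Lemma 2(b) to cancel the variance of $Z_t$. This gives

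$$V_t\le x^2+2\ell\zeta_tx+\ell^2\zeta_t^2+2c\ell x^2\le x^2+2\ell XG+\ell^2\zeta_t^2.\tag{12}$$

It remains to maximize a quadratic in $X$. From $x^2\ge X^2-2XD/c$ and $\lambda\le2c$,

$$-\tfrac34\lambda x^2+2xD\le-\tfrac34\lambda X^2+5XD\le\big(10c^2h-\tfrac34\lambda\big)X^2+5\delta X .$$

Add $\lambda/4$ times (12) to (11), using $\lambda/4\le c/2$ on the last two terms of (12). By (3), $c^2\ell\le\lambda/16$, and so $c\ell\le1/8$. With $w=ch\tau\zeta_t$, we obtain

$$\begin{aligned}\frac{V_{t+1}-V_t}{h_t}+\frac\lambda4V_t-\Lambda
&\le-\big(\tfrac34\lambda-12c^2h-5c^2\ell\big)X^2+\big(5\delta+c(\tfrac52h+7\ell)\zeta_t\big)X+c\ell\big(2h+\tfrac\ell2\big)\zeta_t^2\\
&\le-\frac\lambda3X^2+(5\delta+13w)X+\frac{33w^2}{4\lambda}\\
&\le\frac{3(5\delta+13w)^2+33w^2}{4\lambda}\le\frac{270\delta^2+750w^2}{4\lambda}.\end{aligned}$$

Let $F$ be the sum of the last three terms of (4). Using $\zeta_t^2=\zeta^2+\epsilon_t^2$ and $c^2h\tau\le\lambda/24$, we conclude that

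$$V_{t+1}-F\le\Big(1-\frac{\lambda h_t}4\Big)(V_t-F)+8h^2\tau\epsilon_t^2.\tag{13}$$

### B.3 FINAL RESULTS

By (3), $\lambda h\tau/4\le1/24$. Iterating (13) gives

$$\mathbb E|e_T|^2=V_T\le F+\exp\Big(-\frac\lambda4\sum_{t<T}h_t\Big)\Big[\max\{V_0,0\}+8h^2\tau\sum_{t<T}\exp\Big(\frac{\lambda h(t+1)}4\Big)\epsilon_t^2\Big].$$

Since $e_0$ is deterministic, Lemma 2(b) gives

$$V_0\le|e_0+\mathbb EZ_0|^2+2\langle e_0,(\mathbb EM_0)e_0\rangle .$$

For a stationary start, $\mathbb EZ_0$, $\mathbb EM_0$ and all the $\epsilon_t$ vanish. The bracket is then at most $|e_0|^2$.

For an arbitrary start,

$$V_0\le(|e_0|+\ell q)^2+\tfrac14|e_0|^2\le2|e_0|^2+6(h\tau q)^2 .$$

Summing over blocks of length $\tau$, the second term of the bracket is at most

$$8(h\tau q)^2\sum_{n\ge0}2^{n+1}4^{-n}=32(h\tau q)^2 .$$

In both cases the bracket is at most $B_0$, which proves (4). □

## C PROOF OF COROLLARY 1

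This section only compares constants. If (ii) fails, then (i) holds and the last term of (6) is at least $H^2$, so (6) holds. Assume (ii) from now on.

**Hypotheses of Theorem 2.** Since $1\le c\le2$ and $\lambda\le2c$, condition (5) gives

$$144c^2\alpha\bar K_{\max}^2\le\lambda,\qquad(4\eta+1)\alpha\le1.\tag{14}$$

Thus $\tau$ is admissible and $c^2h\le\lambda/144$. By (ii), $4c^2\alpha\tau^2\le\lambda$. Multiplying this by the first inequality of (14) and taking square roots gives $24c^2h\tau\le\lambda$. Finally, $2a^2\le C'<1$ gives $a<3/4$. So (4) holds.

**Drift term.** We have $1-C'\le1-2a^2\le2(1-a)^2$. Also $2(\bar K_{\max}-1)^2\le(K_{\max}-1)(2K_{\max}-1)$ and $270<817/3$. Hence the third term of (4) is at most the second term of (6).

**Noise terms.** By (14), the second and fourth terms of (4) sum to at most

$$\frac\alpha\lambda\Big(4\bar K_{\max}\frac{\Sigma^2\hat K_{\max}}N+\frac{16}3\tau^2\zeta^2\Big).\tag{15}$$

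Since $q\le q'$, we have $\Sigma^2\le3q'^2+2qq'\rho/(1-\rho)$.

- If $K_{\max}\ge2$, then $\hat K_{\max}\le2(K_{\max}-1)\hat K^{(2)}_{\max}$. Hence $\zeta^2\le\Sigma^2\hat K_{\max}/N\le3v$, and (15) is at most $\alpha(12\bar K_{\max}+16\tau^2)v/\lambda$.
- If $K_{\max}=1$, then $\zeta^2\le q'^2/N=v$. Moreover, $\rho^\tau\le\frac13<(\frac\tau{\tau+1})^\tau$ gives $\rho/(1-\rho)\le\tau$. Hence $\Sigma^2/N\le(3+2\tau)v$, and (15) is at most $\alpha(12+8\tau+\frac{16}3\tau^2)v/\lambda$.

In both cases (15) is at most $8\alpha(2\bar K_{\max}+2\tau^2+1)v/\lambda$. This proves (6). □
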